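\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Hb}{\mathbb H}
\newcommand{\Mb}{\mathbb M}
\newcommand{\Vb}{\mathbb V}
\newcommand{\Gb}{\mathbb G}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Nc}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Dimensional Cost of Serial Dependence\\ for the Adaptive Sparse Group LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
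The growth conditions given for the adaptive Sparse Group LASSO with dependent data are $d^4=o(T)$ for consistency and $d^5=o(T)$ for the oracle property. They coincide with the classical conditions for independent data. We ask whether serial dependence is therefore free, and we compute its cost. Consider convex criteria with martingale scores and entrywise bounded third derivatives, data with memory $b$, and $d^3=o(T)$. The oracle property holds throughout this class if and only if $d^4/T+d^5b^2/T^3\to0$. The first step estimator attains the rate $\sqrt{d/T}$ if $d^{7/2}/T+d^4b^{3/2}/T^{5/2}\to0$, and it can fail to do so whenever this quantity is unbounded. Thus the powers $4$ and $5$ are optimal for general stationary ergodic data, while the optimal powers are $7/2$ and $4$ for any memory up to $T^{7/8}$.
\end{abstract}

\noindent{\it Keywords}: Critical Dimension, M-estimation, Martingale, Mixing, Oracle Property.

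\section{Introduction}

A dynamic model with many parameters raises a basic question: how large can the dimension $d$ be, relative to the sample size $T$, before first order asymptotics fail? For a penalized estimator the benchmark is the oracle property of Fan and Li (2001), which combines recovery of the support with a centered normal limit for the active coefficients.

Fan and Peng (2004) treated general likelihoods with i.i.d.\ data, assuming that each third order partial derivative is bounded. They obtained the rate $\sqrt{d/T}$ when $d^4=o(T)$ and the oracle property when $d^5=o(T)$, and they remarked that these conditions look strong. Faster growth is possible under additional structure: see Huber (1973), Portnoy (1988), He and Shao (2000) and Fan and Lv (2011). When the derivative tensors have dimension-free operator norms, Lin et al.\ (2024) locate the barrier at $d^2\asymp T$ for i.i.d.\ data. Entrywise bounds allow an operator norm of order $d^{3/2}$, so that theory does not apply to them. With this norm, the deterministic inequalities of Kuchibhotla (2018), which hold under any dependence, return the powers $4$ and $5$.

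Poignard (2016) combined the Sparse Group LASSO (SGL) of Simon et al.\ (2013) with the adaptive weights of Zou (2006). He studied this estimator for convex criteria and stationary ergodic data with martingale scores, again under entrywise bounds. His growth conditions are the same as those of Fan and Peng. This suggests that serial dependence costs nothing once the score is a martingale and the Hessian has short memory. To our knowledge, whether it does has not been examined.

In this paper we show that it has a cost, and we determine it. Let $d\asymp T^c$ with $c<1/3$, and let the data have memory $b\asymp T^r$ with $0\le r\le1$. Theorems \ref{consistency}, \ref{oracle} and \ref{sharp} give the following critical values of $c$. Below the critical value the property holds in every model of the class, and above it the property fails in some model.
\begin{center}
\renewcommand{\arraystretch}{1.4}
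\begin{tabular}{lccc}\hline
 & independent data & memory $T^r$ & no mixing condition\\ \hline
rate $\sqrt{d/T}$ & $2/7$ & $\min\{\frac27,\frac{5-3r}{8}\}$ & $1/4$\\
oracle property & $1/4$ & $\min\{\frac14,\frac{3-2r}{5}\}$ & $1/5$\\ \hline
\end{tabular}
\end{center}
Memory is thus free up to $T^{7/8}$ for the oracle property and up to $T^{19/21}$ for the rate. In that range both classical conditions can be improved. Without a mixing condition neither can, even if the scores are i.i.d.\ Gaussian and the Hessian at the true parameter is constant. The cost arises because the third derivative can remember past scores.

The main tool is a bound on the gradient and the Hessian of a Taylor remainder evaluated at a martingale. Its proof uses Lindeberg's method with a Gaussian completion of the conditional variance, as in Bolthausen (1982), together with Landau's interpolation inequality. We then use blocking under $\beta$-mixing (Yu, 1994) and the usual primal-dual argument for support recovery (Wainwright, 2009). Our independent counterexample exploits a second order bias, as do those of Portnoy (1988) and Lin et al.\ (2024).

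Section 2 fixes the notation and Section 3 proves the remainder bound. Section 4 establishes consistency and the oracle property. Section 5 shows that the growth conditions are optimal.

\section{Framework and notations}

We observe $\eps_1,\dots,\eps_T$ and form the criterion $\Gb_Tl(\theta)=T^{-1}\sum_tl(\eps_t;\theta)$ for $\theta\in\R^d$. The dimension, the loss, the law of the process and the true value $\theta_0$ may depend on $T$. The vector $\theta$ is split into disjoint groups $\theta^{(1)},\dots,\theta^{(m)}$. The first step estimator $\tilde\theta$ minimizes $\Gb_Tl$, and the adaptive SGL estimator is
\begin{equation}\label{sgl}
\hat\theta=\arg\min_\theta\Big\{\Gb_Tl(\theta)+\frac{\lambda_T}{T}\sum_{i=1}^d\frac{|\theta_i|}{|\tilde\theta_i|^{\eta}}
+\frac{\gamma_T}{T}\sum_{k=1}^m\frac{\|\theta^{(k)}\|}{\|\tilde\theta^{(k)}\|^{\mu}}\Big\}.
\end{equation}
Here $\eta,\mu>0$ are fixed and $\lambda_T,\gamma_T\ge0$ are deterministic. An infinite weight forces the corresponding coefficients to vanish. Our proofs show that both minimizers exist with probability tending to one.

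Let $\Ac$ and $\hat\Ac$ be the supports of $\theta_0$ and $\hat\theta$. Let $\E_{t-1}$ denote conditional expectation given the past, and put
\[
s_t=\nabla l(\eps_t;\theta_0),\quad \Sigma_t=\E_{t-1}[s_ts_t'],\quad \Mb=\E[s_ts_t'],\quad \Hb=\E[\nabla^2l(\eps_t;\theta_0)].
\]
With $\Vb=\Hb_{\Ac\Ac}^{-1}\Mb_{\Ac\Ac}\Hb_{\Ac\Ac}^{-1}$, the \emph{oracle property} means that $\Pb(\hat\Ac=\Ac)\to1$ and that, for all deterministic unit vectors $q_T$,
\begin{equation}\label{normal}
\sqrt T\,q_T'\Vb^{-1/2}(\hat\theta_\Ac-\theta_{0,\Ac})\overset{d}{\longrightarrow}\Nc(0,1).
\end{equation}

Let $\beta_T(k)$ be the total variation distance between the law of $((\eps_t)_{t\le0},(\eps_t)_{t\ge k})$ and the product of its two marginals. For integers $1\le b=b_T\le T$, we say that the data have \emph{memory at most $b$} if
\[
(T/b-1)\,\beta_T(b)\to0 .
\]
Independent data have memory $1$, and $b=T$ is no restriction. The results are governed by
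\[
\chi_T=\frac{d^{7/2}}{T}+\frac{d^4b^{3/2}}{T^{5/2}},\qquad
\omega_T=\frac{d^2}{T^{1/2}}+\frac{d^{5/2}b}{T^{3/2}}.
\]
Note that $\omega_T\to0$ implies $\chi_T\to0$, which implies $d^3=o(T)$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or tensor, and $\|\cdot\|_F$ for the Frobenius norm. Constants $C$ may change from line to line, but do not depend on $d$ or $T$. We fix a smooth function $\varphi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

The following fact is obtained by restricting to a ray. If $\phi$ is convex and $\nabla^2\phi\succeq\alpha I$ on the ball of center $y$ and radius $R$, then for all $z$,
\begin{equation}\label{growth}
\phi(z)-\phi(y)-\nabla\phi(y)'(z-y)\ge\tfrac\alpha2\,\|z-y\|\min\{\|z-y\|,R\}.
\end{equation}

\section{Remainder bounds}

Fix $A\ge5$, and let $f\in C^3(\R^d)$ be a deterministic function with
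\begin{equation}\label{class}
f(0)=0,\quad Df(0)=0,\quad D^2f(0)=0,\quad \max_{i,j,k}|\partial^3_{ijk}f(z)|\le1\ \text{ for }\|z\|\le4A\sqrt d .
\end{equation}
On this ball $\|D^3f\|\le d^{3/2}$, and hence
\begin{equation}\label{crude}
\|D^kf(z)\|\le Cd^{3-k/2},\qquad k=0,1,2,3.
\end{equation}
The bounds $d^{5/2}$ for the gradient and $d^2$ for the Hessian are the source of the conditions $d^5=o(T)$ and $d^4=o(T)$. We show that at the terminal value of a martingale they improve to
\[
a_1=d^2,\qquad a_2=d^{7/4}.
\]

We first replace $f(z)$ by $f(z)\varphi(\|z\|^2/(4A^2d))$. This leaves $f$ unchanged for $\|z\|\le2A\sqrt d$. The $k$th derivative of the cutoff has norm at most $Cd^{-k/2}$, so by Leibniz's rule \eqref{crude} now holds on all of $\R^d$. For a matrix $\Gamma\succeq0$, put $f_\Gamma(z)=\E f(z+\Gamma^{1/2}N)$, where $N\sim\Nc(0,I)$.

\begin{lemma}\label{smooth}
Let $0\preceq\Gamma\preceq3I$.
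\begin{itemize}
\item[(i)] If $\|z\|\le(A+1)\sqrt d$, then $|\partial^3_{ijk}f_\Gamma(z)|\le C$ and $|\partial^2_{ij}f_\Gamma(z)|\le Cd$.
\item[(ii)] If $\|z\|\le A\sqrt d$, then $\|D^kf_\Gamma(z)-D^kf(z)\|\le Ca_k$ for $k=1,2$.
\item[(iii)] If $\Gamma\succeq I$, then $\|D^kf_\Gamma\|\le Cd^{3/2}$ on $\R^d$ for $k=3,4,5$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) With probability at least $1-e^{-d/2}$ we have $\|N\|\le2\sqrt d$. The point $y=z+\Gamma^{1/2}N$ then has norm at most $2A\sqrt d$, so $|\partial^3_{ijk}f(y)|\le1$ and $|\partial^2_{ij}f(y)|\le\|y\|_1\le2Ad$. On the complementary event we use \eqref{crude}.

(ii) Put $\psi=\nabla f_\Gamma-\nabla f$. The heat equation gives
\[
\psi(z)=\frac12\int_0^1\sum_{i,j}\Gamma_{ij}\,\partial^2_{ij}\nabla f_{u\Gamma}(z)\,du .
\]
Since $\sum_{i,j}|\Gamma_{ij}|\le d\|\Gamma\|_F\le3d^{3/2}$, part (i) yields $\|\psi(z)\|\le Cd^2$ for $\|z\|\le(A+1)\sqrt d$. This settles $k=1$. Moreover $\|D^2\psi\|\le Cd^{3/2}$. For $\|z\|\le A\sqrt d$, a unit vector $v$ and $h=d^{1/4}$, Taylor's formula gives
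\[
\|D\psi(z)v\|\le h^{-1}\|\psi(z+hv)-\psi(z)\|+Chd^{3/2}\le Cd^{7/4}.
\]

(iii) We have $f_\Gamma=(f_{\Gamma-I})_I$ and $\|D^3f_{\Gamma-I}\|\le Cd^{3/2}$. One or two further derivatives, in unit directions $v$ and $w$, can be put on the Gaussian density. They produce the factors $v'N$ and $(v'N)(w'N)-v'w$, whose absolute means are at most $2$.
\end{proof}

\begin{theorem}\label{key}
Let $d^3\le T$, and let $x_1,\dots,x_T$ be martingale differences in $\R^d$ with conditional covariance matrices $V_t$. Suppose that $\E\|x_t\|^4\le Kd^2/T^2$ and $\E\|V_t\|^2\le K/T^2$. Put $Z_t=\sum_{u\le t}x_u$ and $G=\{\max_t\|Z_t\|\le A\sqrt d\}$. Then every $f$ satisfying \eqref{class} obeys
\[
\E\big[\|D^kf(Z_T)\|^2\one_G\big]\le Ca_k^2,\qquad k=1,2,
\]
where $C$ depends only on $A$ and $K$.
\end{theorem}

\begin{proof}
The event $\{\max_t\|V_t\|>1\}$ has probability at most $K/T$. By \eqref{crude} it contributes at most $Cd^{6-k}/T\le Ca_k^2$. It remains to treat $G'=G\cap\{\max_t\|V_t\|\le1\}$.

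Put $\Gamma_0=2I$. If $\Gamma_{t-1}-V_t\succeq I$, put $\Gamma_t=\Gamma_{t-1}-V_t$. Otherwise put $\Gamma_t=2I$ and call $t$ a reset. The sequence $(\Gamma_t)$ is predictable and $I\preceq\Gamma_t\preceq2I$. A reset requires the sum of the $\|V_u\|$ since the previous reset to exceed $1$. The number of resets is therefore at most $\Lambda=\sum_t\|V_t\|$, and $\E\Lambda^2\le K$.

Define
\[
\Psi_t=D^kf_{\Gamma_t},\qquad \Delta_t=\Psi_t(Z_t)-D^kf_{\Gamma_t+V_t}(Z_{t-1}).
\]
If $t$ is not a reset, the last term equals $\Psi_{t-1}(Z_{t-1})$. If $t$ is a reset, then on $G'$ it differs from $\Psi_{t-1}(Z_{t-1})$ by at most $Ca_k$, by Lemma \ref{smooth}(ii). We sum over $t$, apply Lemma \ref{smooth}(ii) at both ends, and use $D^kf(0)=0$. On $G'$ this gives
\begin{equation}\label{tele}
\|D^kf(Z_T)\|\le C(1+\Lambda)a_k+\Big\|\sum_t\Delta_t\Big\| .
\end{equation}

The quantity $D^kf_{\Gamma_t+V_t}(z)$ is the mean over $N$ of $\Psi_t(z+V_t^{1/2}N)$. Expanding both terms of $\Delta_t$ to second order at $Z_{t-1}$, we obtain
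\[
\Delta_t=D\Psi_t(Z_{t-1})[x_t]+\tfrac12(B_t-\E_{t-1}B_t)+r_t,\qquad B_t=D^2\Psi_t(Z_{t-1})[x_t,x_t].
\]
By Lemma \ref{smooth}(iii), $\|r_t\|\le Cd^{3/2}\{\|x_t\|^3+(\tr V_t)^{3/2}\}$. Hence $R=\sum_t\|r_t\|$ satisfies $\E R\le Cd^3/\sqrt T\le Cd^{3/2}$.

On $G$ we may multiply the first order term by the predictable indicator $\iota_t$ of $\{\|Z_{t-1}\|\le A\sqrt d\}$. The resulting terms are martingale differences. By Lemma \ref{smooth}(i), the mean squared Frobenius norm of their sum is at most
\[
\sum_t\E\big[\iota_t\|D^{k+1}f_{\Gamma_t}(Z_{t-1})\|_F^2\,\|V_t\|\big]\le Cd^{5-k}\le Ca_k^2 .
\]
By Lemma \ref{smooth}(iii), $\|B_t\|_F\le\sqrt d\,\|B_t\|\le Cd^2\|x_t\|^2$. The sum of the second order terms thus has mean squared norm at most $Cd^6/T\le Ca_k^2$.

Combining these bounds with \eqref{tele} and \eqref{crude}, we have $\|D^kf(Z_T)\|\le\min\{U+R,Cd^{3-k/2}\}$ on $G'$, where $\E U^2\le Ca_k^2$. The square of this minimum is at most $2U^2+Cd^{3-k/2}R$. Since $d^{3-k/2}d^{3/2}=a_k^2$, the proof is complete.
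\end{proof}

\section{Asymptotic properties}

In the following assumptions $K\ge1$ does not depend on $T$.

\begin{assumption}\label{A1}
The process $(\eps_t)$ is strictly stationary and ergodic. The map $\theta\mapsto l(\eps_t;\theta)$ is strictly convex and $C^3$ on $\R^d$, and $(s_t)$ is a martingale difference sequence.
\end{assumption}
\begin{assumption}\label{A2}
The eigenvalues of $\Hb$ and $\Mb$ lie in $[1/K,K]$. For all $i,j$ and $k$, $\mathrm{Var}\big(\sum_{t=1}^k\partial^2_{ij}l(\eps_t;\theta_0)\big)\le Kk$.
\end{assumption}
\begin{assumption}\label{A3}
We have $\max_i\E s_{t,i}^4\le K$ and $\E\|\Sigma_t\|^3\le K$. For all deterministic unit vectors $q_T$, $T^{-1}\sum_tq_T'(\Sigma_t-\Mb)q_T=o_p(1)$.
\end{assumption}
\begin{assumption}\label{A4}
For every $A>0$ we have $\limsup_T\E\upsilon_t(A)^2<\infty$, where
\[
\upsilon_t(A)=\sup_{\|\theta-\theta_0\|\le A\sqrt{d/T}}\ \max_{i,j,k}|\partial^3_{ijk}l(\eps_t;\theta)| .
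\]
\end{assumption}
\begin{assumption}\label{A5}
With $\underline\theta=\min_{i\in\Ac}|\theta_{0,i}|$,
\[
\underline\theta\sqrt{\frac Td}\to\infty,\qquad
\ell_T:=\Big(\frac{\lambda_T}{\underline\theta^{\eta}}+\frac{\gamma_T}{\underline\theta^{\mu}}\Big)\sqrt{\frac dT}\to0,\qquad
\frac{\lambda_T}{T}\Big(\frac Td\Big)^{(1+\eta)/2}\to\infty .
\]
\end{assumption}

\begin{remark}
Assumptions \ref{A1}, \ref{A2} and \ref{A4} follow Poignard (2016), with bounds that are uniform in $T$. Assumption \ref{A3} replaces his Assumptions 8 and 14 and is not implied by them. The second of these bounds a mixed moment of $\|\Sigma_t\|$. For independent data, Assumption \ref{A3} reduces to the fourth moment condition of Fan and Peng (2004). Its last clause serves only for the central limit theorem.

If $\underline\theta$ is bounded below and $d^3\le T$, Assumption \ref{A5} holds with $\eta=2$ and $\lambda_T=\gamma_T=T^{1/8}$. We do not adopt the shift $e_T$ that Poignard adds to $\tilde\theta$, nor his Assumption 13. Together they force $e_T\gg\sqrt{d/T}$ and $\lambda_Te_T^{-\eta}=o(\sqrt T)$, which leaves the $l^1$ penalty on a null coefficient below the noise level.
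\end{remark}

We work in the local parameter $z=\sqrt T(\theta-\theta_0)$ and put
\[
L(z)=T\{\Gb_Tl(\theta_0+z/\sqrt T)-\Gb_Tl(\theta_0)\},\qquad x_t=-\Hb^{-1}s_t/\sqrt T,\qquad z^*=\sum_{t=1}^Tx_t .
\]
The Taylor remainder of $L$ is random and depends on $z^*$, so Theorem \ref{key} does not apply to it directly. We separate the two by blocking.

Let $n=\lfloor\min\{T/b,\sqrt d\}\rfloor$. Split $\{1,\dots,T\}$ into consecutive blocks $J_1,\dots,J_n$ with lengths between $b$ and $2T/n$, and put $J_0=J_{n+1}=\emptyset$. For quantities $y_j$ indexed by the blocks, write $\av{y_j}=\sum_j|J_j|y_j/T$. Then $L=\av{L_j}$, where
\[
L_j(z)=\frac{T}{|J_j|}\sum_{t\in J_j}\{l(\eps_t;\theta_0+z/\sqrt T)-l(\eps_t;\theta_0)\}
=\nabla L_j(0)'z+\tfrac12z'H_jz+\frac{f_j(z)}{\sqrt T}.
\]
Here $H_j=\nabla^2L_j(0)$, and the display defines $f_j$. We shall evaluate $f_j$ at a point $z_j$ from which the nearby scores have been removed:
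\[
X_j=\sum_{t\in J_{j-1}\cup J_j\cup J_{j+1}}x_t,\qquad z_j=z^*-X_j,\qquad
Y_j=\frac{\|\nabla f_j(z_j)\|}{d^2}+\frac{\|\nabla^2f_j(z_j)\|}{d^{7/4}} .
\]

Given $A\ge5$, let $\bar\upsilon_j$ be one plus the mean of $\upsilon_t(4A)$ over $J_j$. Then $f_j/\bar\upsilon_j$ satisfies \eqref{class}. Let
\[
G_A=\Big\{\max_t\Big\|\sum_{u\le t}x_u\Big\|\le A\sqrt d/3\Big\}.
\]
Doob's inequality gives $\Pb(G_A^c)\le9K^3/A^2$. On $G_A$, the vectors $z^*$, $z_j$ and $X_j$ all have norm at most $A\sqrt d$.

\begin{lemma}\label{blocks}
Suppose that Assumptions \ref{A1}--\ref{A4} hold, that the memory is at most $b$, and that $d^3\le T$. For each $A\ge5$,
\begin{gather*}
\av{\bar\upsilon_j^2}=O_p(1),\qquad \av{Y_j^2}\one_{G_A}=O_p(1),\qquad \av{\|X_j\|^6}=O_p(d^3/n^3),\\
\|\av{X_j}\|=O_p(\sqrt d/n),\qquad \av{\|H_j-\Hb\|^2}=O_p(nd^2/T),\qquad \|\av{H_j}-\Hb\|=O_p(d/\sqrt T).
\end{gather*}
\end{lemma}

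\begin{proof}
The first bound follows from Assumption \ref{A4}. The last two follow from Assumption \ref{A2} by taking Frobenius norms. The fourth holds because $\av{X_j}$ is a combination of the orthogonal vectors $x_t$ with deterministic coefficients in $[0,6/n]$.

For the third, let $\bar x_t$ be $x_t\one_{\{\|x_t\|\le1\}}$ minus its conditional mean. Then
\[
\E\sum_t\|x_t-\bar x_t\|\le2\sum_t\E\|x_t\|^4\le Cd^2/T\to0 .
\]
The Burkholder--Rosenthal inequality in Hilbert space (Pinelis, 1994) states that
\[
\E\Big\|\sum_t\bar x_t\Big\|^6\le C\,\E\Big(\sum_t\E_{t-1}\|\bar x_t\|^2\Big)^3+C\,\E\max_t\|\bar x_t\|^6 .
\]
We apply it to three consecutive blocks. Since $\E_{t-1}\|\bar x_t\|^2\le Cd\|\Sigma_t\|/T$, the right side is at most $C(d^3/n^3+1)\le Cd^3/n^3$. The third bound follows.

It remains to treat $Y_j$. If $n=1$, then $z_1=0$ and $Y_1=0$. If $n\ge2$, then $n\le2(T/b-1)$, so $n\beta_T(b)\to0$. Let $P$ be the joint law of three sets of observations: those preceding $J_{j-1}$, those in $J_j$, and those following $J_{j+1}$. Let $Q$ be the product of the law of the middle set and the joint law of the outer sets. The product of all three marginals is within $2\beta_T(b)$ of $P$ and within $\beta_T(b)$ of $Q$. Hence $P$ and $Q$ are within $3\beta_T(b)$ in total variation. Let $E_j$ be the event on which the density of $P$ is at most twice that of $Q$, with respect to $P+Q$. Then $P(E_j^c)\le6\beta_T(b)$.

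Consider the martingale obtained by setting $x_t=0$ on $J_{j-1}\cup J_j\cup J_{j+1}$. Its terminal value is $z_j$, and its law is the same under $P$ and $Q$. The event $G^{(j)}$ that it stays in the ball of radius $A\sqrt d$ contains $G_A$. Under $Q$ we condition on the middle set and apply Theorem \ref{key} to $f_j/\bar\upsilon_j$. This gives
\[
\E\big[Y_j^2\one_{G_A\cap E_j}\big]\le2\,\E_Q\big[Y_j^2\one_{G^{(j)}}\big]\le C\,\E\bar\upsilon_j^2 .
\]
All the events $E_j$ hold with probability at least $1-6n\beta_T(b)\to1$. Markov's inequality finishes the proof.
\end{proof}

\begin{proposition}\label{local}
Under the conditions of Lemma \ref{blocks}, the following hold.
\begin{itemize}
\item[(i)] $\|\nabla L(z^*)\|=O_p(\omega_T)$.
\item[(ii)] If $d^4=o(T)$ and $C$ is fixed, then with probability tending to one $\nabla^2L\succeq I/(2K)$ on the ball of center $z^*$ and radius $C\sqrt d$.
\item[(iii)] If $\chi_T\to0$, there is a random radius $R_T=O_p(\sqrt d)$ such that
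\[
L(z)-L(z^*)\ge\|z-z^*\|\qquad\text{whenever }\|z-z^*\|\ge R_T .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Since $A$ is arbitrary, we may argue on $G_A$. We use $1/n\le2\max\{b/T,d^{-1/2}\}$ throughout.

(i) We have $\nabla L(z^*)=(\av{H_j}-\Hb)z^*+T^{-1/2}\av{\nabla f_j(z^*)}$. The first term is $O_p(d^{3/2}/\sqrt T)$. An expansion at $z_j$ gives
\[
\|\nabla f_j(z^*)\|\le Y_jd^2+Y_jd^{7/4}\|X_j\|+\bar\upsilon_jd^{3/2}\|X_j\|^2 .
\]
By Lemma \ref{blocks} and the Cauchy--Schwarz inequality, the average of the right side is $O_p(d^2+d^{9/4}n^{-1/2}+d^{5/2}/n)$. The middle term is the geometric mean of the other two, which proves (i).

(ii) We have $\|z^*\|=O_p(\sqrt d)$. By Assumptions \ref{A2} and \ref{A4}, $\|\nabla^2L-\Hb\|=O_p(d^2/\sqrt T)$ uniformly on the stated ball.

(iii) By passing to subsequences, we may suppose that $d^4/T$ either tends to $0$ or is bounded away from $0$. In the first case $\omega_T=o(\sqrt d)$. The claim then follows from (i), (ii) and \eqref{growth}, with radius $8K\sqrt d$.

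In the second case we use the convexity of each $L_j$ separately. Put $\rho=\sqrt T/d^{3/2}$, so that $\rho\to\infty$ and $\rho=O(\sqrt d)$. The condition $\chi_T\to0$ gives
\begin{equation}\label{small}
d^2/\sqrt T=o(\rho),\qquad d/n^{3/2}=o(\rho^2),\qquad \sqrt d/n=o(\rho).
\end{equation}
Let $D_j(z)=L_j(z)-L_j(z_j)-\nabla L_j(z_j)'(z-z_j)\ge0$ and $\bar g=\av{\nabla L_j(z_j)}$. Then
\begin{equation}\label{breg}
L(z)-L(z^*)=\av{D_j(z)}-\av{D_j(z^*)}+\bar g'(z-z^*).
\end{equation}

We first bound the last two terms. We have
\[
\bar g=(\av{H_j}-\Hb)z^*-\Hb\av{X_j}-\av{(H_j-\Hb)X_j}+T^{-1/2}\av{\nabla f_j(z_j)} .
\]
By Lemma \ref{blocks} and \eqref{small}, $\|\bar g\|=O_p(\sqrt d/n+d^2/\sqrt T)=o_p(\rho)$. Next, Taylor's formula gives
\[
D_j(z^*)\le\big(\|H_j\|+Y_jd^{7/4}/\sqrt T\big)\|X_j\|^2+\bar\upsilon_j\|X_j\|^3/\rho .
\]
Hence $\av{D_j(z^*)}=O_p\big(d/n+(d/n)^{3/2}/\rho\big)=o_p(\rho\sqrt d)$.

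We now bound the first term from below. Call a block good if $\bar\upsilon_j\le B$, $Y_j\le B$ and $\|H_j-\Hb\|\le1/(4K)$. By Lemma \ref{blocks}, for a large constant $B$ and large $T$, good blocks cover half of the sample outside an event of arbitrarily small probability. We also take $B$ so large that $R=\rho/(4KB)\le\sqrt d$. For a good block and large $T$, on the ball of center $z_j$ and radius $R$,
\[
\nabla^2L_j\succeq\Big(\frac1K-\frac1{4K}-\frac{Bd^{7/4}}{\sqrt T}-\frac{BR}{\rho}\Big)I\succeq\frac{I}{4K}.
\]
If $\|z-z^*\|\ge2A\sqrt d$, then $\|z-z_j\|\ge\|z-z^*\|/2\ge R$. By \eqref{growth}, $\av{D_j(z)}\ge R\|z-z^*\|/(32K)$. Uniformly over such $z$, \eqref{breg} now gives
\[
L(z)-L(z^*)\ge\Big(\frac{1}{128K^2B}-o_p(1)\Big)\rho\,\|z-z^*\| .
\]
Since $\rho\to\infty$, this proves (iii).
\end{proof}

\begin{theorem}\label{consistency}
Suppose that Assumptions \ref{A1}--\ref{A4} hold, that the memory is at most $b$, and that $\chi_T\to0$. Then $\|\tilde\theta-\theta_0\|=O_p(\sqrt{d/T})$. If Assumption \ref{A5} also holds, then
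\[
\|\hat\theta-\theta_0\|=O_p(\sqrt{d/T})\qquad\text{and}\qquad\Pb(\hat\Ac=\Ac)\to1 .
\]
\end{theorem}

\begin{proof}
The first claim follows from Proposition \ref{local}(iii) and $\|z^*\|=O_p(\sqrt d)$.

Consider the submodel $\theta_{\Ac^c}=0$. It satisfies Assumptions \ref{A1}--\ref{A4} in a dimension at most $d$. Proposition \ref{local} therefore applies to it, with $z^*$ replaced by
\[
z^\circ=-\Hb_{\Ac\Ac}^{-1}\,T^{-1/2}\sum_ts_{t,\Ac}.
\]
With probability tending to one, $|\tilde\theta_i|\ge\underline\theta/2$ for all $i\in\Ac$. On the submodel, $T$ times the penalty is then a $C\ell_T$-Lipschitz function of $z$, and $\ell_T\to0$. By Proposition \ref{local}(iii), the penalized criterion has a minimizer $\check z$ over the submodel, and $\|\check z\|=O_p(\sqrt d)$. In particular, $\check\theta=\theta_0+\check z/\sqrt T$ has support $\Ac$ with probability tending to one.

We check that $\check\theta$ solves \eqref{sgl}. On $\Ac^c$ we may take zero as the subgradient of the group penalty. The Karush--Kuhn--Tucker conditions then hold provided that
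\begin{equation}\label{kkt}
|\partial_iL(\check z)|\le\lambda_TT^{-1/2}|\tilde\theta_i|^{-\eta}\qquad\text{for all }i\notin\Ac .
\end{equation}
By Taylor's formula and Assumption \ref{A4},
\[
\max_i|\partial_iL(\check z)|\le\|\nabla L(0)\|+\|\nabla^2L(0)\|\,\|\check z\|+O_p(\|\check z\|_1^2/\sqrt T)=O_p(\sqrt d),
\]
because $d^3\le T$. Moreover $\max_{i\notin\Ac}|\tilde\theta_i|=O_p(\sqrt{d/T})$. The last part of Assumption \ref{A5} thus gives \eqref{kkt} with probability tending to one. On this event $\hat\theta=\check\theta$, by strict convexity.
\end{proof}

\begin{theorem}\label{oracle}
Suppose that Assumptions \ref{A1}--\ref{A5} hold, that the memory is at most $b$, and that $\omega_T\to0$. Then $\hat\theta$ has the oracle property, and
\[
\big\|\sqrt T(\hat\theta_\Ac-\theta_{0,\Ac})-z^\circ\big\|=O_p(\omega_T+\ell_T).
\]
\end{theorem}

\begin{proof}
Theorem \ref{consistency} applies, and $\hat\theta=\check\theta$ with probability tending to one. Put $\Delta=\|\check z_\Ac-z^\circ\|$. We compare the penalized criterion at $\check z$ and at $z^\circ$. By \eqref{growth} and Proposition \ref{local}(i)--(ii) in the submodel,
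\[
\frac{\Delta\min\{\Delta,1\}}{4K}\le\{O_p(\omega_T)+C\ell_T\}\Delta .
\]
This proves the expansion.

The variable $q_T'\Vb^{-1/2}z^\circ$ is a sum of martingale differences. The sum of their conditional variances tends to $1$ in probability by Assumption \ref{A3}. The sum of their fourth moments is $O(d^2/T)\to0$, so the Lindeberg condition holds. These two conditions imply convergence to $\Nc(0,1)$ (Hall and Heyde, 1980, Corollary 3.1), and \eqref{normal} follows.
\end{proof}

\begin{remark}
Suppose that $\beta_T(k)\le Kk^{-\alpha}$ for all $k$ and $T$. The memory is then at most of order $T^r$ for every $r>1/(1+\alpha)$. Hence $d^4=o(T)$ suffices for the oracle property if $\alpha>1/7$, and $d^{7/2}=o(T)$ suffices for consistency if $\alpha>2/19$. The mixing coefficients need not be summable.
\end{remark}

\section{Optimality of the growth conditions}

\begin{theorem}\label{sharp}
Let the sequences $d$ and $b$ be given, with $d^3=o(T)$.
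\begin{itemize}
\item[(a)] If $\omega_T\not\to0$, there is a model in which \eqref{normal} fails for every choice of $\eta$, $\mu$, $(\lambda_T)$ and $(\gamma_T)$.
\item[(b)] If $\chi_T$ is unbounded, there is a model in which $\|\tilde\theta-\theta_0\|$ is not $O_p(\sqrt{d/T})$.
\end{itemize}
In both cases the model satisfies Assumptions \ref{A1}--\ref{A4} and has memory at most $b$. Its loss is $C^\infty$, its scores are i.i.d.\ Gaussian, $\nabla^2l(\eps_t;\theta_0)$ is nonrandom, and $\underline\theta=1$.
\end{theorem}

It suffices to construct the model along a subsequence, using a quadratic loss for the other values of $T$. Along the subsequences chosen below, $d\to\infty$. Let $p$ be the largest power of two with $4p\le d$. In this section,
\[
\rho=\sqrt T/p^{3/2}\to\infty,\qquad e=p^{-1/2}(1,\dots,1)'\in\R^p .
\]
There are four groups. The first three have size $p$ and true coefficients equal to $1$, and the fourth is inactive. For $z\in\R^d$ we write $a=e'z^{(1)}$ and $w=z^{(2)}$. The third group will be used to control the tuning parameters. The loss is
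\[
l(\eps_t;\theta)=T^{-1}\Phi_t\big(\sqrt T(\theta-\theta_0)\big)-\zeta_t'(\theta-\theta_0),
\]
where the $\zeta_t$ are i.i.d.\ $\Nc(0,\Mb)$. Hence
\[
L(z)=\frac1T\sum_t\Phi_t(z)-Z'z,\qquad Z=T^{-1/2}\sum_t\zeta_t .
\]
We put $Z_a=e'Z^{(1)}$ and $Z_w=Z^{(2)}$. In both models below, $Z_a\sim\Nc(0,1)$ and $\Phi_t$ has the following properties.
\begin{itemize}
\item[(P1)] It is smooth and strictly convex, $\Phi_t(0)=0$ and $\nabla\Phi_t(0)=0$. The matrix $\nabla^2\Phi_t(0)$ is nonrandom, and its distance from $I$ tends to zero.
\item[(P2)] Its third partial derivatives are bounded by $C/\sqrt T$ on a centered ball whose radius, divided by $\sqrt d$, tends to infinity.
\item[(P3)] $\Phi_t(z)\ge\frac14(\|z\|^2-a^2)+\frac12\rho|a|-\rho^2$ for all $z$.
\end{itemize}
Since $s_t=-\zeta_t$, properties (P1) and (P2) give Assumptions \ref{A1}--\ref{A4}. In the next two lemmas, $\bar z$ is any random vector with $\|\nabla L(\bar z)\|=o_p(1)$, and $\bar a$ and $\bar w$ are the corresponding values of $a$ and $w$.

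\medskip\noindent\emph{Model I: independent data.}
Let $U$ be the Sylvester--Hadamard matrix of order $p$ divided by $\sqrt p$. It is symmetric and orthogonal, it has trace zero, and its entries are $\pm p^{-1/2}$. Let $\Mb$ be the identity except on the second group, where it equals $I+U/2$. Put
\[
\delta=\frac1{\rho\sqrt p},\qquad R^2=p\sqrt\rho,\qquad \nu=3\delta^2R^2=3\rho^{-3/2},\qquad
q(w)=c_0\,w'Uw\,\varphi(\|w\|^2/R^2).
\]
We choose the absolute constant $c_0>0$ so that $\|\nabla^2q\|\le1/2$. Then $\|\nabla q(w)\|\le\min\{\|w\|/2,R\}$ and $|q(w)|\le\min\{\|w\|^2/4,R^2/2\}$. Take $\eps_t=\zeta_t$ and
\[
\Phi_t(z)=\tfrac12(\|z\|^2-a^2)+\rho^2\log\cosh(a/\rho)+\tfrac\nu2a^2+\tanh(\delta a)\,q(w).
\]
The Hessian form in the variables $(a,w)$, evaluated at $(\alpha,v)$, is at least
\[
\tfrac52\delta^2R^2\alpha^2-2\delta R|\alpha|\,\|v\|+\tfrac12\|v\|^2 .
\]
This is positive definite, and (P1) follows. On $\{\|w\|\le R\}$, the third partial derivatives with three, two and one indices in the first group are bounded respectively by
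\[
Cp^{-3/2}(\rho^{-1}+\delta^3R^2),\qquad C\delta^2R/p,\qquad C\delta/p ,
\]
and the others vanish. Since $\delta/p=T^{-1/2}$ and $\delta R\to0$, (P2) holds. Property (P3) follows from $\log\cosh x\ge|x|-1$.

\begin{lemma}\label{modelI}
Consider Model I.
\begin{itemize}
\item[(a)] If $\liminf p^4/T>0$, then $\bar a$ does not converge in law to $\Nc(0,1)$.
\item[(b)] If $p^{7/2}/T\to\infty$, then $\bar a$ is not $O_p(\sqrt d)$.
\end{itemize}
\end{lemma}

\begin{proof}
If either conclusion fails, then $\bar a=O_p(\sqrt d)$, and so $\delta\bar a=o_p(1)$. The first order condition in $w$ reads
\[
\bar w+\tanh(\delta\bar a)\nabla q(\bar w)=Z_w+o_p(1).
\]
It gives $\|\bar w-Z_w\|=o_p(\sqrt p)$, and hence $\|\bar w\|\le R$ with probability tending to one. The variable $Z_w'UZ_w$ has mean $\tr\{U(I+U/2)\}=p/2$ and variance $O(p)$. Therefore $q(\bar w)=(c_0/2+o_p(1))p$, and the first order condition in $a$ becomes
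\begin{equation}\label{focI}
\rho\tanh(\bar a/\rho)+\nu\bar a+\Big(\frac{c_0}2+o_p(1)\Big)\frac{\sqrt p}{\rho}=Z_a+o_p(1).
\end{equation}

(a) Here $\sqrt p/\rho=p^2/\sqrt T$ is bounded away from zero. If $\bar a$ converges in law, the first two terms of \eqref{focI} equal $\bar a+o_p(1)$. Thus $\bar a\le Z_a-c_1$ with probability tending to one, for some $c_1>0$. The limit cannot be $\Nc(0,1)$.

(b) Here $\rho=o(\sqrt p/\rho)$, and $\nu\bar a=O_p(\sqrt p\,\rho^{-3/2})$. The third term of \eqref{focI} dominates all the others, which is impossible.
\end{proof}

\medskip\noindent\emph{Model II: a loss that remembers past scores.}
Let $\Mb=I$, and let $\tau$ be an integer with $1\le\tau\le b/10$. Put
\[
h_t=p^{-1/2}\,\mathrm{sgn}\big(\zeta^{(2)}_{t-1}+\dots+\zeta^{(2)}_{t-\tau}\big),\qquad \eps_t=(\zeta_t,h_t),
\]
where the sign is taken coordinatewise. This process is stationary and ergodic, and $\beta_T(b)=0$. Define
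\begin{gather*}
g(y)=\tfrac16\{(1+y^2)^{3/2}-1\},\qquad W(x,u)=\sqrt{1+(x+u)^2+u^2},\\
F(x,y)=W(x,g(y))-1+2g(y),\\
\Phi_t(z)=\tfrac12\{\|z\|^2-a^2-(h_t'w)^2\}+\rho^2F(a/\rho,\,h_t'w/\rho).
\end{gather*}
The Hessian of $W$ is positive definite, $|\partial_uW|\le\sqrt2$, and $g''\ge1/2$. Hence $F$ is strictly convex and $\partial_y^2F\ge(2-\sqrt2)/2>1/4$. Near the origin, $F=(x^2+y^2)/2$ up to cubic terms. Thus (P1) holds with $\nabla^2\Phi_t(0)=I$.

For $k=1,2,3$ and $u\ge0$, the derivatives of $W$ of order $k$ are $O((1+u)^{1-k})$, while $g^{(k)}=O((1+g)^{1-k/3})$. By the chain rule, the third derivatives of $F$ are bounded on $\R^2$. The entries of $e$ and $h_t$ are $\pm p^{-1/2}$, so the third partial derivatives of $\Phi_t$ are bounded by $C\rho^{-1}p^{-3/2}=C/\sqrt T$ on all of $\R^d$. This gives (P2). Property (P3) follows from $W\ge|x|/\sqrt2$ and $g(y)\ge y^2/4$.

We shall also use
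\begin{equation}\label{Fy}
|\partial_yF(x,y)-y|\le C\big(y^2+|y|\min\{1,|x|\}\big).
\end{equation}
This follows from $2g'(y)=y\sqrt{1+y^2}$ and $|\partial_uW|\le\min\{\sqrt2,|x|+2u\}$.

\begin{lemma}\label{modelII}
Consider Model II, and put $\sigma=\tau/T$ and $D=p^4/T$.
\begin{itemize}
\item[(a)] If $D\to0$ and $\liminf p^{5/2}\sigma/\sqrt T>0$, then $\bar a$ does not converge in law to $\Nc(0,1)$.
\item[(b)] If $D\sigma^{3/2}\to\infty$ and $D\sigma^2\to0$, then $\bar a$ is not $O_p(\sqrt d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that the conclusion fails. Put $\kappa=\sqrt{p\sigma}$ and $x=\bar a/\rho$, and note that $(\kappa/\rho)^2=D\sigma$. In case (a) we have $\kappa/\rho\to0$, $\liminf\kappa^2/\rho>0$ and $x=o_p(1)$. In case (b) we have $\sigma\to0$, $\kappa/\rho\to\infty$ and $x=O_p(\sqrt D)$. In both cases $\kappa\to\infty$.

We first show that $h_t'\bar w$ is of order $\kappa$ for most $t$. The variable $h_t'Z_w$ is $p^{-1/2}$ times a sum of $p$ i.i.d.\ terms, each having the absolute value of a standard normal variable. Its centered fourth moment is therefore bounded. Its mean lies in $[0,\kappa]$, and it equals $\sqrt{2/\pi}\,\kappa$ when $t>\tau$.

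Let $Q=T^{-1}\sum_th_th_t'$. Then $\|Q\|\le1$. Since $\E(h_t'h_u)^2=1/p$ for $|t-u|\ge\tau$, we also have $\E\|Q\|_F^2\le2\sigma+1/p=O(\sigma)$. At the point $(\bar a,Z_w)$,
\[
\nabla_wL=\frac\rho T\sum_t\{\partial_yF(x,y_t)-y_t\}h_t,\qquad y_t=h_t'Z_w/\rho .
\]
The function $L$ is $1/4$-strongly convex in $w$. Also $\|T^{-1}\sum_tc_th_t\|^2\le\|Q\|\,T^{-1}\sum_tc_t^2$ for any real numbers $c_t$. With \eqref{Fy}, these facts give
\[
\|\bar w-Z_w\|\le\|Q\|^{1/2}\big(\kappa/\rho+\min\{1,|x|\}\big)O_p(\kappa)+o_p(1).
\]
Consequently,
\[
\Big(\frac1T\sum_t\{h_t'(\bar w-Z_w)\}^2\Big)^{1/2}\le\|Q\|\big(\kappa/\rho+\min\{1,|x|\}\big)O_p(\kappa)+o_p(1)=o_p(\kappa).
\]
In case (a) the last step holds because the bracket tends to zero. In case (b) it holds because $\|Q\|(\kappa/\rho+1)=O_p(\sigma\sqrt D+\sqrt\sigma)$. As $\tau\le T/10$, it follows that with probability tending to one,
\begin{equation}\label{most}
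\kappa/2\le h_t'\bar w\le\kappa\qquad\text{for at least $4T/5$ values of }t .
\end{equation}

Put $g_t=g(h_t'\bar w/\rho)\ge0$ and $W_t=W(x,g_t)\ge1$. The first order condition in $a$ is
\begin{equation}\label{focII}
\frac\rho T\sum_t\frac{x+g_t}{W_t}=Z_a+o_p(1).
\end{equation}

(a) Both $x$ and $T^{-1}\sum_t(h_t'\bar w/\rho)^2$ are $o_p(1)$. Hence $T^{-1}\sum_tW_t^{-1}=1+o_p(1)$. For the values of $t$ in \eqref{most}, we have $g_t\ge\kappa^2/(16\rho^2)$ and, with probability tending to one, $W_t\le2$. Since $\bar a=O_p(1)$, \eqref{focII} gives
\[
\bar a\le Z_a-\frac{\kappa^2}{40\rho}+o_p(1).
\]
This excludes the limit $\Nc(0,1)$.

(b) For the values of $t$ in \eqref{most}, $g_t$ is of order $(D\sigma)^{3/2}=\sqrt D\cdot D\sigma^{3/2}$, which dominates $1+|x|$. The corresponding ratios in \eqref{focII} thus tend to $1/\sqrt2$, uniformly in $t$. The other ratios are at least $-1$. Since $0.8/\sqrt2-0.2>1/3$, the left side of \eqref{focII} exceeds $\rho/3$ with probability tending to one. This is impossible, because $\rho\to\infty$.
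\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
In both models, (P3) shows that $L$ is coercive on the event $\{|Z_a|\le\rho/4\}$, whose probability tends to one. Both estimators then exist. The minimizer $\tilde z$ of $L$ satisfies $L(\tilde z)\le0$, so
\[
\tfrac18(\|\tilde z\|^2-\tilde a^2)+\tfrac14\rho|\tilde a|\le\rho^2+2\|Z\|^2 .
\]
Therefore $\|\tilde z\|=O_p(\rho+d)$, and
\begin{equation}\label{pilot}
\|\tilde\theta-\theta_0\|=o_p(1).
\end{equation}

(b) One of the two terms of $\chi_T$ tends to infinity along a subsequence. If it is the first, apply Lemma \ref{modelI}(b) to $\bar z=\tilde z$. If it is the second, then $D(b/T)^{3/2}\to\infty$. Take
\[
\tau=\lfloor\min\{b/10,\,TD^{-3/5}\}\rfloor .
\]
Then $\tau\to\infty$, $D\sigma^{3/2}\to\infty$ and $D\sigma^2\le D^{-1/5}\to0$. Lemma \ref{modelII}(b) applies to $\bar z=\tilde z$.

(a) If $d^4/T\not\to0$, use Model I along a subsequence on which $d^4/T$ is bounded away from zero. Otherwise use Model II with $\tau=\lfloor b/10\rfloor$, along a subsequence on which the second term of $\omega_T$ is bounded away from zero. In that case $b\to\infty$. The hypotheses of Lemma \ref{modelI}(a) or of Lemma \ref{modelII}(a) then hold.

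Suppose that \eqref{normal} holds for some tuning, and put
\[
\bar\ell_T=(\lambda_T\sqrt p+\gamma_Tp^{-\mu/2})/\sqrt T .
\]
By \eqref{pilot}, on the three active groups the coordinate weights are $1+o_p(1)$ uniformly, and the group weights are $p^{-\mu/2}(1+o_p(1))$.

The criterion for the third group separates from the others. It equals $\frac12\|\theta^{(3)}-\tilde\theta^{(3)}\|^2$ plus the penalty, up to a constant. Its optimality conditions place each coordinate $\hat\theta_i$ in $[0,\tilde\theta_i]$. If one of these coordinates is below $1/2$, it has moved by at least $1/4$. If none is, the penalty is differentiable at the solution, and we sum the first order conditions. In either case, with probability tending to one,
\[
\sqrt T\,e'(\tilde\theta^{(3)}-\hat\theta^{(3)})\ge\min\big\{\tfrac14\sqrt{T/p},\ \tfrac18\bar\ell_T\big\}.
\]
Now $\sqrt T\,e'(\tilde\theta^{(3)}-\theta_0^{(3)})=e'Z^{(3)}$ is standard normal. Hence \eqref{normal}, applied in this direction, forces $\bar\ell_T\to0$.

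Let $\bar z$ agree with $\sqrt T(\hat\theta-\theta_0)$ on the active groups and with $Z$ on the fourth group. The optimality conditions of \eqref{sgl} give $\|\nabla L(\bar z)\|=O_p(\bar\ell_T)=o_p(1)$. The direction $e$ in the first group is an eigenvector of $\Vb$, with eigenvalue tending to $1$. So \eqref{normal} implies that $\bar a$ converges in law to $\Nc(0,1)$. This contradicts Lemma \ref{modelI}(a) or Lemma \ref{modelII}(a).
\end{proof}

\begin{remark}
Model II isolates the effect of dependence. Let $T^{1/5}\le d=o(T^{1/4})$ and $b=T$. By Theorem \ref{sharp}, no tuning gives the oracle property. Now keep the same loss, and draw the observations independently from the same marginal law. The scores have the same joint law as before, and the Hessian at $\theta_0$ is unchanged. Yet by Theorem \ref{oracle}, every tuning that satisfies Assumption \ref{A5} gives the oracle property.
\end{remark}

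\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.

Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. \emph{IEEE Trans. Inform. Theory} 57.

Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. \emph{Ann. Statist.} 32.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} 73.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1.

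Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.

Poignard, B. (2016). Asymptotic theory of the Sparse Group LASSO. arXiv preprint, November 2016.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16.

Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group lasso. \emph{J. Comput. Graph. Statist.} 22.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55.

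Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22.

Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101.
\par}

\end{document}
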